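# Adam-Type Methods Diverge on Minty Min-Max Problems, and an Anchored Decentralized Method Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Adam-type methods under the Minty variational inequality condition assume that the iterates stay bounded. We show that this assumption cannot be removed. For fixed averaging parameters, there is a smooth min-max game on which gradient descent-ascent converges linearly, while Adam, AMSGrad, their optimistic and extra-gradient versions, and the decentralized method DADAM³ escape to infinity from an open set of initial points. The game satisfies the strong Minty condition, the gradients are exact, and the step-sizes may be any bounded non-summable sequence. If the gradients must also be bounded, the same methods can need $2^{\Omega(d)}$ iterations to reach constant accuracy, although no problem constant depends on the dimension $d$. Optimistic AdaGrad can diverge even with bounded gradients. We then give a decentralized adaptive momentum method that anchors its iterates and uses its preconditioner as an averaging weight. It needs no bound on iterates or gradients, uses one sample per node and one averaging step per iteration, and attains the dimension-free rate $\mathcal O(1/\sqrt{MN})$ on $M$ nodes after $N$ iterations.

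**Keywords:** adaptive momentum, Minty variational inequality, non-convex min-max problems, lower bounds, distributed optimization

## 1. Introduction

Coordinate-wise adaptive methods such as AdaGrad [5], Adam [6] and AMSGrad [7] are standard tools for training Generative Adversarial Networks (GANs). The underlying games are non-convex-non-concave, and a common way to make them tractable is to impose the Minty variational inequality (VI) condition. Under this condition, non-adaptive extra-gradient and optimistic methods find approximate first-order Nash equilibria at dimension-free rates [10, 3].

Several works extend this theory to adaptive methods. Liu et al. [3] analyze optimistic AdaGrad, Barazandeh, Tarzanagh and Michailidis [2] an optimistic AMSGrad variant called ADAM³, and Dou and Li [4] extra-gradient AMSGrad. Barazandeh, Huang and Michailidis [1] introduce the decentralized method DADAM³. They report an experiment in which it converges and decentralized optimistic Adam does not. All four analyses assume that the iterates remain in a ball, whose radius then enters the rate. This is an assumption about the behavior of the algorithm, and it leaves open whether these methods solve Minty games at all.

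We show that in general they do not, and we identify a modification that does.

1. **Divergence.** Every coordinate-wise method with two elementary properties of Adam diverges on a strongly Minty game of fixed dimension (Theorem 5.1). Optimism, the AMSGrad maximum, small step-sizes and additional communication do not prevent this.
2. **Exponential complexity.** With bounded gradients, as assumed in [1, 3, 4], Adam, AMSGrad and their variants can need $2^{\Omega(d)}$ iterations (Theorem 5.2). Optimistic AdaGrad can still diverge (Theorem 5.3).
3. **A convergent decentralized method.** An anchored method has a dimension-free rate and linear speedup without any boundedness assumption (Theorem 5.4). On one node, it differs by a single factor in the update from a method that needs exponential time (Corollary 6.1).

Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 defines the methods, Section 5 states the main results, and Section 6 isolates the effect of anchoring. The main proofs are in the Supplement.

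## 2. Related Work

### 2.1 Non-Convergence of Adaptive Methods

The counterexamples of Reddi et al. [7] use rare large gradients in online and stochastic problems, and AMSGrad was designed to overcome them. Diagonal AdaGrad converges on smooth convex minimization problems [20], although large steps can make it diverge under generalized smoothness [21]. In min-max problems, adaptive descent-ascent can fail when the players' time scales are mismatched [18], and Adam without optimism diverges on bilinear games [19]. Plain descent-ascent also fails in those two settings, whereas it converges linearly on the game of Theorem 5.1.

Orabona and Pál [17] show that mirror descent with varying step-sizes can have large regret on unbounded domains. Their gradients are chosen by an adversary. Ours must come from one fixed smooth game that satisfies the Minty condition everywhere.

### 2.2 Min-Max Problems under the Minty Condition

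The bounded-iterates assumption appears as Assumption 2(ii) in [3], Assumption 1(4) in [4], and the third assumption in [1]. Our lower bounds do not contradict those conditional results. They show that the radius can be infinite, or exponential in $d$.

The closest positive results are due to Hsieh et al. [13, 14]. They prove convergence of optimistic dual averaging with player-specific adaptive steps in variationally stable games on unbounded domains. Anchoring as a remedy for unbounded domains comes from dual averaging [15], its diagonal version [5], and stabilized mirror descent [16, 13]. We claim no novelty for it. Taking a look-ahead step longer than the update step to handle noise comes from [11]. Constant batch sizes under a weak Minty condition are obtained in [12] with a two-point oracle.

Our hard games couple the players through an inner product with the difference of their strategies. This device is familiar from hardness reductions; see, e.g., [22].

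### 2.3 Decentralized Problems

Linear speedup for decentralized non-convex minimization was proved in [23]. For Minty games, the non-adaptive method of [24] and DADAM³ [1] use logarithmically many averaging steps per iteration. Averaging the preconditioners across nodes was proposed for minimization in [25]. Our method uses the preconditioner as the weight in a ratio consensus of push-sum type [26].

## 3. Preliminaries and Problem Formulation

We consider the game

$$
\min_{\theta\in\mathbb R^{p_1}}\max_{\alpha\in\mathbb R^{p_2}}F(\theta,\alpha)=\mathbb E_{\xi\sim\mathcal D}\,f(\theta,\alpha;\xi).
$$

As in [1], each of $M$ nodes draws independent samples from the same distribution $\mathcal D$. Node $i$ receives information from node $j$ only if the entry $W_{ij}$ of a mixing matrix is positive. We write $y=(\theta,\alpha)$ and $d=p_1+p_2$. Following [1], $\nabla F=(\nabla_\theta F,-\nabla_\alpha F)$ denotes the signed gradient, and likewise for $f$.

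**Definition 3.1.** A point $y$ is a first-order Nash equilibrium (FNE) if $\nabla F(y)=0$. A random point $y$ is an $\epsilon$-stochastic FNE ($\epsilon$-SFNE) if $\mathbb E\|\nabla F(y)\|^2\le\epsilon^2$.

**Definition 3.2.** A *rule* is a sequence of maps $A_k:\mathbb R^k\to\mathbb R$ with $A_0=0$. Started at $z_0$, it generates the query points

$$
[z_k]_r=[z_0]_r+A_k\big([\nabla F(z_0)]_r,\dots,[\nabla F(z_{k-1})]_r\big),\qquad r=1,\dots,d.
$$

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Products, quotients, powers, maxima and minima of vectors are element-wise. For an input $g_0,g_1,\dots$, we abbreviate $A_k(g_0,\dots,g_{k-1})$ to $A_k$.

## 4. Adam-Like Rules and an Anchored Decentralized Algorithm

**Single Computing Node.** The lower bounds use little about Adam. Its speed is bounded regardless of the size of the gradient, and it moves at a fixed fraction of that speed under a steady gradient.

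**Definition 4.1.** Let $C\ge2$ and $E\ge1$. A rule is *$(C,E)$-Adam-like* if there are numbers $0=T_0\le T_1\le\cdots$, with $T_k\to\infty$ and $T_{k+1}-T_k\le E$, such that the following hold for every input and all $s\le t$.

- **(R1)** $|A_t-A_s|\le C(T_t-T_s)+E$.
- **(R2)** If $g_k\le-\frac14\max\{1,|g_0|,\dots,|g_{t-1}|\}$ for all $s\le k<t$, then $A_t-A_s\ge T_t-T_s-E$.

The rule *comes to rest* if it also satisfies:

- **(R3)** If $g_k=0$ for all $s\le k<t$, then $|A_t-A_s|\le E$. If moreover $s=0$, then $A_t=0$.

The usual methods have the following form, with $m_{-1}=0$ and with $h_k>0$ determined by $g_0,\dots,g_k$:

$$
m_k=\beta_{1,k}m_{k-1}+(1-\beta_{1,k})g_k,\qquad d_k=\frac{m_k}{h_k},\qquad A_{k+1}=-\sum_{l\le k}\eta_ld_l-\gamma_kd_k. \tag{1}
$$

Plain descent-ascent has $\gamma_k=0$. Optimistic methods [8, 2] have $\gamma_k=\eta_k$. Extra-gradient methods [9, 4] alternate $(\eta_k,\gamma_k)=(0,\eta)$ and $(\eta,0)$.

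**Proposition 4.2.** *Suppose that $0\le\beta_{1,k}\le\beta_1<\vartheta\le1$, $0\le\eta_k\le\eta$, $\sum_k\eta_k=\infty$ and $|\gamma_k|\le\gamma$. Suppose also that, for some $0<c_-\le c_+$,*

$$
h_k\ge\vartheta h_{k-1},\qquad c_-|g_k|\le h_k\le c_+\max\{1,|g_0|,\dots,|g_k|\}.
$$

*Then the rule (1) is $(C,E)$-Adam-like and comes to rest, with*

$$
\bar d=\frac{1-\beta_1}{c_-(1-\beta_1/\vartheta)},\qquad C=8c_+\bar d,\qquad E=\max\Big\{1,\ \bar d\Big(2\gamma+\frac{6\eta}{1-\beta_1/\vartheta}\Big)\Big\}.
$$

Adam with $\beta_1^2<\beta_2$ and RMSprop satisfy the hypotheses with $\vartheta=\sqrt{\beta_2}$ and $c_-=\sqrt{1-\beta_2}$. ADAM³ uses $h_k=\sqrt{\tilde v_k}$, where

$$
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad \tilde v_k=\beta_3\tilde v_{k-1}+(1-\beta_3)\max\{\tilde v_{k-1},v_k\}.
$$

It satisfies them with $\vartheta=1$ and $c_-=\sqrt{(1-\beta_2)(1-\beta_3)}$, and AMSGrad is the case $\beta_3=0$. One may take $c_+=2$ if the initial second moments and any offset added to $h_k$ are at most $1$. The constant $C$ never depends on the step-sizes. When $\vartheta=1$, it does not depend on the momentum either.

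**Multiple Computing Nodes.** With exact gradients and a common initial point, all nodes of DADAM³ hold identical variables, so averaging has no effect. DADAM³ then coincides with ADAM³ on every network and for every number of averaging steps. Our lower bounds therefore apply to it. The method we propose in its place is the following.

> **Algorithm 1: Anchored decentralized adaptive momentum**
>
> **Input:** $\beta,\beta_2\in[0,1)$; $\gamma,G_0>0$; $\kappa\ge1$; mixing matrix $W$.
>
> Initialize $s_{i,0}=m_{i,0}=v_{i,0}=0$ and $h_{i,0}=\mathbf 1$ in $\mathbb R^d$.
>
> For $k=0,\dots,N-1$, each node $i$ computes:
>
> 1. $z_{i,k}=\big(s_{i,k}-(1+\beta)\gamma m_{i,k}\big)/h_{i,k}$
> 2. $\hat g_{i,k}=\nabla f(z_{i,k};\xi_{i,k})$, with one fresh sample $\xi_{i,k}$
> 3. $m_i'=\beta m_{i,k}+(1-\beta)\hat g_{i,k}$ and $s_i'=s_{i,k}-(1-\beta)\gamma m_i'$
> 4. $v_{i,k+1}=\beta_2v_{i,k}+(1-\beta_2)\hat g_{i,k}^2$
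> 5. $h_i'=\min\big\{\kappa,\max\{h_{i,k},\sqrt{v_{i,k+1}}/G_0\}\big\}$
> 6. $(s_{i,k+1},m_{i,k+1},h_{i,k+1})=\sum_jW_{ij}\,(s_j',m_j',h_j')$

We make three remarks on Algorithm 1.

**(1)** Put $x=s/h$ and $\eta=(1-\beta)\gamma$. The local update is then

$$
x'=\frac{h}{h'}\,x-\eta\,\frac{m'}{h'}. \tag{2}
$$

The factor $h/h'$ is the anchoring. Whenever the step-size of a coordinate shrinks, that coordinate moves toward its initial value in the same proportion.

**(2)** Step 6 averages the points $x_j$ with weights proportional to $W_{ij}h'_j$. This is what allows nodes with different preconditioners to share one Lyapunov function.

**(3)** The analysis uses only $h_{i,k}\le h_i'\le\kappa$, so any other rule with this property may replace step 5. The cap $\kappa$ is a design parameter, as in [27], and places no condition on the gradients.

## 5. Convergence Analysis

**Assumption A.** The field $\nabla F$ is $L$-Lipschitz. For all $y$, $\mathbb E\nabla f(y;\xi)=\nabla F(y)$ and $\mathbb E\|\nabla f(y;\xi)-\nabla F(y)\|^2\le\sigma^2$.

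**Assumption B (Minty VI condition).** There is $x_*$ such that $\langle\nabla F(y),y-x_*\rangle\ge0$ for all $y$.

**Assumption C (Mixing matrix).** $W$ is nonnegative and doubly stochastic, and $\rho=\|W-\frac1M\mathbf 1\mathbf 1^\top\|<1$.

The three lower bounds use exact gradients and $x_*=0$. For a method that must start at the origin, translate the game.

**Theorem 5.1 (Divergence).** *For every $C\ge2$ there are a dimension $d$, a number $\mu>0$, and a $C^\infty$ game $F$ on $\mathbb R^d$ with Lipschitz gradient, such that*

$$
\langle\nabla F(y),y\rangle\ge\mu\|y\|^2\qquad\text{for all }y,
$$

*and the following holds. For every $E\ge1$ there is a nonempty open set of initial points from which every $(C,E)$-Adam-like rule satisfies*

$$
\min\{\|z_k\|,\ \|\nabla F(z_k)\|\}\ge1+\tfrac38T_k\qquad\text{for all }k\ge0.
$$

The origin is the only FNE of this game. Gradient descent-ascent with step-size $\mu/L^2$ contracts $\|y\|^2$ by a factor $1-\mu^2/L^2$ at every step.

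The gradient in Theorem 5.1 grows linearly. The next two theorems concern games with bounded gradients.

**Theorem 5.2 (Exponential complexity).** *For every $C\ge2$ there are positive constants $L,G_\infty,D_0,c,d_0$ with the following property. For every $E\ge1$ and every odd $d\ge d_0$, there are a $C^\infty$ game on $\mathbb R^d$ satisfying Assumptions A and B, with $\sup_y\|\nabla F(y)\|\le G_\infty$, and a point $z_0$ with $\|z_0-x_*\|\le D_0E$, from which every $(C,E)$-Adam-like rule that comes to rest satisfies*

$$
\|\nabla F(z_k)\|\ge1\qquad\text{for all }k\le2^{cd}.
$$

AdaGrad is not covered by Proposition 4.2. By an *AdaGrad rule* we mean a rule of the form

$$
A_k=-\eta\sum_{l<k}\frac{g_l}{h_l}+e_k,\qquad h_l=\varsigma+\Big(\sum_{0\le j\le l-k_0}g_j^2\Big)^{1/2},\qquad |e_k|\le\gamma\max_{l<k}|g_l|,
$$

where $\eta,\varsigma>0$, $\gamma\ge0$, and $k_0\ge0$ is a fixed delay. This includes the optimistic AdaGrad method of [3].

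**Theorem 5.3 (AdaGrad).** *There is one $C^\infty$ game with bounded gradient, satisfying Assumptions A and B, on which every AdaGrad rule has an initial point with $\|z_k\|\to\infty$ and $\|\nabla F(z_k)\|\ge1$ for all $k$.*

The three results share one mechanism. One coordinate of the maximizing player is pushed outward and serves as a clock. The other coordinates are also pushed outward, and take turns receiving a much larger inward gradient. That large gradient makes the Minty inequality hold. An adaptive method normalizes it, so the coordinate retreats only a little while the clock grows by a constant factor. The next coordinate then takes over.

We now turn to Algorithm 1.

**Theorem 5.4.** *Suppose Assumptions A–C hold and $\|x_*\|\le D$. Let $\gamma>0$ be arbitrary, put $\lambda=10L\gamma+\sqrt\kappa$, and suppose that*

$$
a:=1-\beta\le\frac{1-\rho}{150\,\kappa\lambda^2}.
$$

*Then Algorithm 1 satisfies*

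$$
\frac1{MN}\sum_{k=0}^{N-1}\sum_{i=1}^M\mathbb E\|\nabla F(z_{i,k})\|^2\le\frac{8\kappa\lambda^2D^2}{\gamma^2aN}+\frac{25\lambda^2a\sigma^2}{M}+\frac{600\,\kappa\lambda^4a^2\sigma^2}{1-\rho}.
$$

**Corollary 5.5.** *Fix $\kappa$.*

*(i) Take any $\gamma$ and $a=\sqrt{M/N}$. This choice needs no knowledge of $L,\sigma,D$ or $\rho$. Once $N\ge M\big(150\kappa\lambda^2/(1-\rho)\big)^2$, the bound is $\mathcal O\big(1/\sqrt{MN}+M/((1-\rho)N)\big)$.*

*(ii) Take $\gamma=1/L$ and $a=c_\kappa\min\{1-\rho,\ M\epsilon^2/\sigma^2,\ \sqrt{1-\rho}\,\epsilon/\sigma\}$, with $c_\kappa>0$ small enough. For $\epsilon\le LD$, a uniformly chosen $z_{i,k}$ is an $\epsilon$-SFNE after*

$$
N=\mathcal O\Big(L^2D^2\Big[\frac{\sigma^2}{M\epsilon^4}+\frac{\sigma}{\sqrt{1-\rho}\,\epsilon^3}+\frac1{(1-\rho)\epsilon^2}\Big]\Big)
$$

*iterations.*

Both parts follow by substitution. Table 1 compares the requirements with those of [1].

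| | DADAM³ [1] | Algorithm 1 |
|---|---|---|
| Bounded iterates | assumed | not needed |
| Bounded gradients | assumed | not needed |
| Momentum parameter | decays geometrically | constant during the run |
| Averaging steps per iteration | of order $\log(1/\epsilon)$ | $1$ |
| Samples per iteration, over all nodes | of order $\epsilon^{-2}$ | $M$ |

*Table 1: Requirements for finding an $\epsilon$-SFNE.*

## 6. The Effect of Anchoring

The upper and lower bounds meet on the same games. Take $M=1$ and $\gamma=G_0=1$, and fix $\beta_2$. By the *unanchored method* we mean Algorithm 1 with the factor $h/h'$ deleted from (2).

**Corollary 6.1.** *There is $\kappa$ such that, for every large odd $d$, some Minty game on $\mathbb R^d$ with exact gradients has the following properties. For every $\beta\in[0,1)$, the unanchored method needs $2^{\Omega(d)}$ iterations to reach $\|\nabla F\|<1$. For a suitable constant $\beta$, Algorithm 1 reaches $\|\nabla F\|\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations, uniformly in $d$.*

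*Proof.* Without its cap, the unanchored method has the form (1) with $\vartheta=1$, $\eta_k=1-\beta$ and $\gamma_k=1+\beta$. The constants $C$ and $E$ of Proposition 4.2 can therefore be taken independent of $\beta$. Take the game of Theorem 5.2, translated so that $z_0=0$, and put $\kappa=\max\{1,G_\infty\}$. The cap then never acts. Theorems 5.2 and 5.4 give the two claims. ∎

## 7. Conclusion

The Minty condition, even in its strong form, does not ensure that Adam-type methods converge. Bounded gradients do not restore polynomial complexity. Anchoring does, and it combines with weighted averaging to give a decentralized method with linear speedup.

The lower bounds concern methods that apply the same rule to every coordinate, without projection or weight decay, as in [1–4]. Theorem 5.4 assumes a common data distribution, as does [1]. It depends polynomially on $\kappa$ and does not show that adaptivity improves on non-adaptive methods. With single samples, it also uses more communication rounds in total than large-batch methods.

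## References

[1] B. Barazandeh, T. Huang, G. Michailidis. A decentralized adaptive momentum method for solving a class of min-max optimization problems. arXiv:2106.06075, 2021.

[2] B. Barazandeh, D. A. Tarzanagh, G. Michailidis. Solving a class of non-convex min-max games using adaptive momentum methods. ICASSP, 2021.

[3] M. Liu, Y. Mroueh, J. Ross, W. Zhang, X. Cui, P. Das, T. Yang. Towards better understanding of adaptive gradient algorithms in generative adversarial nets. ICLR, 2020.

[4] Z. Dou, Y. Li. On the one-sided convergence of Adam-type algorithms in non-convex non-concave min-max optimization. arXiv:2109.14213, 2021.

[5] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[6] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[7] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

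[8] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. ICLR, 2018.

[9] G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. ICLR, 2019.

[10] C. Dang, G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl., 2015.

[11] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.

[12] T. Pethick, O. Fercoq, P. Latafat, P. Patrinos, V. Cevher. Solving stochastic weak Minty variational inequalities without increasing batch size. ICLR, 2023.

[13] Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. COLT, 2021.

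[14] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. NeurIPS, 2022.

[15] Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.

[16] H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. ICML, 2020.

[17] F. Orabona, D. Pál. Scale-free online learning. Theor. Comput. Sci., 2018.

[18] J. Yang, X. Li, N. He. Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. NeurIPS, 2022.

[19] Y. Feng, W. Ou, X. Wang. Understanding dynamics of Adam in zero-sum games: An ODE approach. arXiv:2605.19392, 2026.

[20] C. Traoré, E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. arXiv:2011.12341, 2020.

[21] M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

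[22] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[23] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. NeurIPS, 2017.

[24] M. Liu et al. A decentralized parallel algorithm for training generative adversarial nets. NeurIPS, 2020.

[25] X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. ACML, 2022.

[26] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[27] L. Luo, Y. Xiong, Y. Liu, X. Sun. Adaptive gradient methods with dynamic bound of learning rate. ICLR, 2019.

---

# Supplement

**Notation.** In the lower bounds, $d=2n+1$, $\theta\in\mathbb R^n$ and $\alpha=(\alpha',\tau)\in\mathbb R^n\times\mathbb R$. We call $\tau$ the *clock* and put

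$$
w=\frac{\theta+\alpha'}2,\qquad u=\frac{\theta-\alpha'}2,\qquad r^2=\|w\|^2+\|u\|^2+\tau^2 .
$$

Thus $r^2\le\|y\|^2\le2r^2$. Given $\nu\in\{0,1\}$ and a smooth *schedule* $V:(0,\infty)\to\mathbb R^n$, the *core game* is

$$
F_\circ=2\langle V(\tau),u\rangle+\frac{\tau^{1+\nu}}{1+\nu},\qquad \nabla F_\circ=\big(V(\tau),\ V(\tau),\ -\tau^\nu-2\langle V'(\tau),u\rangle\big). \tag{3}
$$

The blocks of $\nabla F_\circ$ refer to $\theta$, $\alpha'$ and $\tau$. Since $\theta_i$ and $\alpha_i'$ receive the same gradients, every rule keeps $u$ constant on the core game. It moves $w_i$ by its response to the input $V_i(\tau_0),V_i(\tau_1),\dots$.

## S1. Technical Lemmas

The first lemma turns the core game into a game that satisfies the Minty condition everywhere.

**Lemma S1.** *Let $\Gamma,B\ge1$, and suppose that $\|V^{(j)}(\tau)\|\le\Gamma\tau^{\nu-j}$ for $\tau\ge1$ and $j=0,1,2$. There are $L,\mu>0$ and $0<\delta_0\le1/(8\Gamma)$, depending only on $\Gamma$ and $B$, and a $C^\infty$ game $F$ on $\mathbb R^{2n+1}$, such that:*

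*(i) $\nabla F$ is $L$-Lipschitz, and $\|\nabla F\|\le L$ if $\nu=0$;*

*(ii) $\langle\nabla F(y),y\rangle\ge\mu\|y\|^2(1+\|y\|^2)^{(\nu-1)/2}$ for all $y$;*

*(iii) $F=F_\circ$ on a neighborhood of*

$$
\Omega=\big\{\tau\ge2,\ \ r\le B\tau,\ \ \langle V(\tau),w\rangle\ge2\tau^{1+\nu},\ \ \|u\|\le\delta_0\tau\big\}.
$$

*Proof.* All constants in this proof depend only on $\Gamma$ and $B$, and not on $n$. For a function $\Phi$, let $\mathcal L\Phi(y)=\langle\nabla\Phi(y),y\rangle$, with the signed gradient. The operator $\mathcal L$ obeys the product and chain rules, and

$$
\mathcal Lw=u,\qquad\mathcal Lu=w,\qquad\mathcal L\tau=-\tau .
$$

Put $p=\langle w,u\rangle$, $Q=1+r^2$ and $\varphi=Q^{(\nu-1)/2}$. Then $\mathcal Lp=\|w\|^2+\|u\|^2\ge2|p|$ and $|\mathcal LQ|=|4p-2\tau^2|\le2r^2$. Hence $|\mathcal L\varphi|\le\varphi$, and

$$
\mathcal L(p\varphi)\ge\tfrac12(\|w\|^2+\|u\|^2)\varphi,\qquad\mathcal L(-\tau^2\varphi)\ge\tau^2\varphi. \tag{4}
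$$

**Interpolation.** Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Define

$$
\chi=\zeta(\tau/2)\,\zeta(B\tau/r)\,\zeta\Big(\frac{\langle V,w\rangle}{2\tau^{1+\nu}}\Big)
$$

for $\tau\ge1$, and $\chi=0$ otherwise. This smooth function equals $1$ near $\Omega$ and vanishes outside the closed set

$$
U=\{\tau\ge1,\ r\le2B\tau,\ \langle V,w\rangle\ge\tau^{1+\nu}\}.
$$

On $U$ we have $\|w\|\ge\tau/\Gamma$ and $\tau^2\le Q\le2r^2\le8B^2\tau^2$. By the chain rule, the derivative of $\chi$ of order $j\le2$ has norm $O(\tau^{-j})$ there.

Let $\chi_1=\zeta(\chi)$ and $\chi_2=\zeta(2\chi)$. For a constant $C_0\ge1$ to be chosen, set

$$
F_1=2\chi_1\langle V,u\rangle+(1-\chi_1)C_0\,p\varphi+\chi_2\frac{\tau^{1+\nu}}{1+\nu}-(1-\chi_2)\tau^2\varphi .
$$

Outside $U$, (4) gives $\mathcal LF_1\ge r^2\varphi/2$.

Consider a point of $U$ with $u=0$. Both $\langle V,u\rangle$ and $p$ vanish there, so the first two terms of $F_1$ contribute exactly

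$$
2\chi_1\langle V,w\rangle+(1-\chi_1)C_0\|w\|^2\varphi
$$

to $\mathcal LF_1$. Here $\langle V,w\rangle\ge\tau^{1+\nu}$, and $\|w\|^2\varphi$ is at least a positive constant times $\tau^{1+\nu}$. If $\chi\ge\frac12$, then $\chi_2=1$ nearby, and the last two terms contribute $-\tau^{1+\nu}$. If $\chi<\frac12$, then $\chi_1=0$, and the last two terms contribute $O(\tau^{1+\nu})$, independently of $C_0$. We can therefore fix $C_0$ so that $\mathcal LF_1\ge\tau^{1+\nu}$ on $U\cap\{u=0\}$.

The derivative of $F_1$ of order $j\le2$ has norm $O(Q^{(1+\nu-j)/2})$. Hence the gradient of $\mathcal LF_1$ is $O(\tau^\nu)$ on $U$. Shrinking $u$ to $0$ keeps a point in $U$, so $\mathcal LF_1\ge\tau^{1+\nu}-O(\tau^\nu\|u\|)$ on $U$. By Young's inequality, there are $c_1\in(0,\frac12]$ and $C_1>0$ such that, on the whole space,

$$
\mathcal LF_1\ge\big(c_1r^2-C_1\|u\|^2\,\mathbb 1_U\big)\varphi. \tag{5}
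$$

**Correction for large $u$.** Let $a=\|u\|^2/Q$. For a small constant $a_0>0$, set

$$
P=2C_1\,\zeta(a/a_0)\,p\varphi,\qquad F=F_1+P .
$$

We have $p\,\mathcal La=2p^2/Q-pa\,\mathcal LQ/Q$. Wherever $\zeta'(a/a_0)\ne0$, we have $a\le a_0$ and $|p|\le\sqrt{a_0}\,Q$, so $p\,\mathcal La/a_0\ge-2\sqrt{a_0}\,r^2$. Together with (4), this gives

$$
\mathcal LP\ge C_1\big(\zeta(a/a_0)\|u\|^2-4\|\zeta'\|_\infty\sqrt{a_0}\,r^2\big)\varphi .
$$

At points of $U$ where $\zeta(a/a_0)<1$, we have $\|u\|^2\le a_0Q\le2a_0r^2$. Adding (5) and taking $a_0$ small therefore yields $\mathcal LF\ge\frac12c_1r^2\varphi$ everywhere. This proves (ii).

The derivative of $P$ of order $j\le2$ also has norm $O(Q^{(1+\nu-j)/2})$, which proves (i). Finally, take $\delta_0=\min\{\sqrt{a_0}/2,\,1/(8\Gamma)\}$. Then $a\le a_0/4$ on $\Omega$, so $P$ vanishes near $\Omega$. This proves (iii). ∎

By (3) and $\delta_0\le1/(8\Gamma)$, the gradient received by the clock at a point of $\Omega$ lies in $[-\frac54\tau^\nu,-\frac34\tau^\nu]$.

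**The schedules.** Given $C\ge2$, put

$$
\Lambda=2C,\quad b=\frac1{8\Lambda^2},\quad q=(1+b)^{1/3},\quad J=\lceil\log_q(2/b)\rceil+4,\quad K=4\Lambda(J\Lambda+2).
$$

Fix a smooth $\psi:(0,\infty)\to[-1,K]$ such that

$$
\psi=0\text{ outside }(b/2,q^3),\qquad\psi\le0\text{ on }(0,1],\qquad\psi=-1\text{ on }[b,1],\qquad\psi=K\text{ on }[q,q^2].
$$

For an integer $j$, *pulse $j$* is the function $\tau^\nu\psi(\tau/q^j)$. At most $J$ pulses are nonzero at any $\tau$. Let $R\ge200\Lambda^3E$ be the initial value of the clock. We use two schedules.

- **Cyclic schedule** ($\nu=1$). Let $n$ be the least integer with $q^{n-3}\ge K/b$. Let $V_i$ be the sum of all pulses $j\equiv i\pmod n$. These pulses have disjoint supports.
- **Finite schedule** ($\nu=0$). Let $n$ be arbitrary, and define $j_0$ by $q^{j_0+1}\le R/2<q^{j_0+2}$. Index the coordinates by $j_0\le j<j_0+n$, and let $V_j$ be pulse $j$.

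Both schedules satisfy the hypothesis of Lemma S1 with $\Gamma$ depending only on $C$. Write $\tau_k^*=\max_{l\le k}\tau_l$.

**Lemma S2.** *Run a $(C,E)$-Adam-like rule on the game of Lemma S1, for either schedule and any $B$. Suppose that $\tau_0=R$ and $|w_{i,0}|\le2R$ for all $i$. Suppose also that $w_{i,0}\ge R/2$ whenever $V_i$ contains a pulse $j$ with $bq^j\le R$. If $z_0,\dots,z_{k-1}\in\Omega$, then:*

*(i) $u_k=u_0$ and $\tau_k\ge\max\{\tau_k^*,\ R+T_k/2\}-3E$;*

*(ii) $|w_{i,k}|\le\Lambda\tau_k$ for all $i$;*

*(iii) if the schedule contains a pulse $j$ with $q\le\tau_k/q^j\le q^2$, then $\langle V(\tau_k),w_k\rangle\ge2\tau_k^{1+\nu}$.*

*Proof.* We use induction on $k$. In particular, we may assume $\tau_l\ge\tau_l^*-3E\ge\frac56\tau_l^*$ for $l<k$. The gradients before time $k$ are given by (3), so $u_k=u_0$.

**Displacement under a steady gradient.** Let $s\le t\le k$. Call a coordinate *driven* on $[s,t)$ if its gradients satisfy

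$$
g_l\le-\tfrac34\tau_l^\nu\quad\text{and}\quad\max_{l'\le l}|g_{l'}|\le\tfrac54(\tau_l^*)^\nu\qquad\text{for all }s\le l<t.
$$

Split $[s,t)$ into the maximal intervals on which $e=\lfloor\log_2(\tau_l^*/R)\rfloor$ is constant. On such an interval, $g_l\le-\frac58(2^eR)^\nu$. The number $1$ and all gradient magnitudes up to the end of the interval are at most $\frac52(2^eR)^\nu$. Thus (R2) applies on each interval.

By (R1) for the clock, $\tau^*$ increases on $[s,t)$ by at most $C(T_t-T_s)+E$. The number of intervals is therefore at most $2+(C(T_t-T_s)+E)/R$. Each interval costs $E$ in (R2), and $R\ge2CE$. So a driven coordinate has

$$
A_t-A_s\ge\tfrac12(T_t-T_s)-3E. \tag{6}
$$

**Proof of (i) and (ii).** The clock is driven on every $[s,t)\subset[0,k)$, so (6) gives (i). Combining (6) and (R1) for the clock gives

$$
\frac{\tau_t-\tau_s-E}{C}\le T_t-T_s\le2(\tau_t-\tau_s+3E).
$$

Put $\bar E=4\Lambda E$. Substituting these bounds into (R1) and (6) yields

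$$
|w_{i,t}-w_{i,s}|\le\Lambda(\tau_t-\tau_s)+\bar E, \tag{7}
$$

$$
w_{i,t}-w_{i,s}\ge(\tau_t-\tau_s)/\Lambda-\bar E\qquad\text{if coordinate }i\text{ is driven on }[s,t). \tag{8}
$$

By (7), $|w_{i,k}|\le2R+\Lambda(\tau_k-R)+\bar E\le\Lambda\tau_k$. This is (ii).

**Proof of (iii).** Suppose that $V_i$ contains pulse $j$. Put $\omega=q^j$, and suppose that $\omega<\tau_k<q^3\omega$. We claim that

$$
w_{i,k}\ge\frac{\tau_k}{4\Lambda}. \tag{9}
$$

Let $t\le k$ be the first time with $\tau_t>\omega$. Let $s\le t$ be the least index such that $\tau_l\ge b\omega$ for all $s\le l\le t$. On $[s,t)$, coordinate $i$ receives the gradient $-\tau_l^\nu$. At any time $l'<t$, pulse $j$ has magnitude at most $\tau_{l'}^\nu$, and later pulses of $V_i$ vanish. In the cyclic schedule, earlier pulses of $V_i$ have magnitude at most $Kq^{3-n}\omega\le b\omega$. Hence coordinate $i$ is driven on $[s,t)$.

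If $s=0$, then $b\omega\le R$, so $w_{i,0}\ge R/2\ge R/\Lambda$. In this case (8) gives $w_{i,t}\ge\omega/\Lambda-\bar E$.

If $s>0$, then $\tau_s\le b\omega+\bar E$, because one step moves a coordinate by at most $(C+1)E$. By (ii) at time $s$ and (8),

$$
w_{i,t}\ge-\Lambda\tau_s+\frac{\omega-\tau_s}{\Lambda}-\bar E\ge\frac{3\omega}{4\Lambda}-(2\Lambda+1)\bar E .
$$

In both cases $\tau_k-\tau_t\le b\omega$, so (7) gives $w_{i,k}\ge5\omega/(8\Lambda)-3\Lambda\bar E$. By (i), $\omega\ge\tau_k/q^3\ge R/2\ge100\Lambda^3E$. Therefore $w_{i,k}\ge\omega/(2\Lambda)$, which proves (9).

Now expand $\langle V(\tau_k),w_k\rangle/\tau_k^\nu$ over the at most $J$ nonzero pulses. A pulse with $\tau_k\le q^j$ has $|\psi|\le1$. A pulse with $\tau_k>q^j$ has $\psi\ge-1$, and its coordinate is positive by (9). By (ii), each pulse thus contributes at least $-\Lambda\tau_k$. The pulse in the hypothesis of (iii) contributes at least $K\tau_k/(4\Lambda)=(J\Lambda+2)\tau_k$. The sum is at least $2\tau_k$. ∎

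The last lemma concerns Algorithm 1, and its notation is independent of the preceding constructions. For $y,p\in\mathbb R^d$ and $h\in[1,\kappa]^d$, write $\|p\|_{1/h}^2=\sum_rp_r^2/h_r$ and define

$$
\mathcal E(y,p,h)=\|y\|_{1/h}^2+\|p\|_{1/h}^2-2\langle y,x_*\rangle+\kappa\|x_*\|^2 .
$$

This function is nonnegative and nonincreasing in each entry of $h$. Bars denote averages over the nodes. For $M$ states $(y_i,p_i,h_i)$, put

$$
\Psi=\frac1M\sum_i\mathcal E(y_i,p_i,h_i)-\mathcal E(\bar y,\bar p,\bar h)
=\frac1M\sum_{i,r}h_{i,r}\Big[\Big(\frac{y_{i,r}}{h_{i,r}}-\frac{\bar y_r}{\bar h_r}\Big)^2+\Big(\frac{p_{i,r}}{h_{i,r}}-\frac{\bar p_r}{\bar h_r}\Big)^2\Big].
$$

**Lemma S3.** *(i) Let $0<a\le\frac12$, $y'=y-a\gamma g$ and $p'=(1-a)p+a\gamma g$. Then*

$$
\mathcal E(y',p',h)-\mathcal E(y,p,h)\le-2a\gamma\Big\langle g,\frac{y-p}h-x_*\Big\rangle-a\|p\|_{1/h}^2+3a^2\gamma^2\|g\|^2 .
$$

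*(ii) Mixing the states with $W$ preserves $(\bar y,\bar p,\bar h)$. It decreases $\frac1M\sum_i\mathcal E(y_i,p_i,h_i)$ by at least $\frac{1-\rho}\kappa\Psi^+$, where $\Psi^+$ is the value of $\Psi$ after mixing.*

*Proof.* (i) The difference equals the displayed inner-product term plus

$$
-2a\|p\|_{1/h}^2+a^2\big(\gamma^2\|g\|_{1/h}^2+\|\gamma g-p\|_{1/h}^2\big).
$$

Now use $(\gamma g-p)^2\le2\gamma^2g^2+2p^2$, $h\ge1$ and $a\le\frac12$.

(ii) The averages are preserved because $W$ is doubly stochastic. Fix one coordinate and let $x_j=y_j/h_j$. After mixing, $h_i^+=\sum_jW_{ij}h_j$ and $x_i^+=\sum_jW_{ij}h_jx_j/h_i^+$. A weighted mean minimizes the corresponding weighted sum of squares, and $h_j\ge1$. Hence

$$
\sum_jh_jx_j^2-\sum_ih_i^+(x_i^+)^2=\sum_{i,j}W_{ij}h_j(x_j-x_i^+)^2\ge\sum_{i,j}W_{ij}\big(x_j-(Wx)_i\big)^2=\|x\|^2-\|Wx\|^2 .
$$

The last expression is at least

$$
(1-\rho^2)\sum_j(x_j-\bar x)^2\ge\frac{1-\rho}\kappa\sum_jh_j(x_j-\bar y/\bar h)^2 .
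$$

The same holds with $p$ in place of $y$. Summing over coordinates gives $\Psi-\Psi^+\ge\frac{1-\rho}\kappa\Psi\ge\frac{1-\rho}\kappa\Psi^+$. ∎

## S2. Proofs of the Main Results

### S2.1 Proof of Proposition 4.2

We have $|d_k|\le(\beta_{1,k}/\vartheta)|d_{k-1}|+(1-\beta_{1,k})/c_-$. If $|d_{k-1}|\le\bar d$, the right side is at most $\bar d$ for $\beta_{1,k}=0$ and for $\beta_{1,k}=\beta_1$, hence for all values in between. Thus $|d_k|\le\bar d$ for all $k$. With $T_k=\sum_{l<k}\eta_l/(8c_+)$, this gives (R1) and $T_{k+1}-T_k\le E$.

For (R2), let $H=\max\{1,|g_0|,\dots,|g_{t-1}|\}$. For $s\le k<t$,

$$
m_k\le\pi H-(1-\pi)H/4,\qquad\text{where }\pi=\prod_{l=s}^k\beta_{1,l}.
$$

Apart from at most $3/(1-\beta_1)$ values of $k$, we have $\pi\le\frac1{10}$. Then $m_k\le-H/8$, and so $d_k\le-1/(8c_+)$. Each exceptional step loses at most $2\eta\bar d$, and the two look-ahead terms lose at most $2\gamma\bar d$ together. This proves (R2).

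If $g_k=0$ on $[s,t)$, then $|d_k|\le(\beta_1/\vartheta)^{k-s+1}\bar d$ there, and $d_k=0$ when $s=0$. This proves (R3). ∎

### S2.2 Proof of Theorem 5.1

Apply Lemma S1 to the cyclic schedule with $B=\Lambda\sqrt n+2$. The resulting game depends only on $C$. Consider the nonempty open set of initial points with

$$
\tau_0>200\Lambda^3E,\qquad\tau_0/2<w_{i,0}<2\tau_0\ \text{ for all }i,\qquad\|u_0\|<\delta_0\tau_0/2 .
$$

Suppose that $z_0,\dots,z_{k-1}\in\Omega$, which is vacuous for $k=0$. Lemma S2(i) and (ii) give $\tau_k\ge\tau_0/2\ge2$, $\|u_k\|\le\delta_0\tau_k$ and $r_k\le B\tau_k$. The cyclic schedule contains every pulse, so part (iii) applies too. Thus $z_k\in\Omega$.

By induction, the run never leaves $\Omega$. Therefore $\|z_k\|\ge\tau_k$, $\|\nabla F(z_k)\|\ge\frac34\tau_k$ and $\tau_k\ge2+T_k/2$ for all $k$. ∎

### S2.3 Proof of Theorem 5.2

Take the finite schedule with $R=200\Lambda^3E$, and apply Lemma S1 with

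$$
B=1+\frac{12\Lambda}{b\sqrt{1-q^{-2}}}.
$$

The Lipschitz constant and the gradient bound depend only on $C$. Start from $\tau_0=R$ and $u_0=0$, with $w_{j,0}=R$ if $bq^j\le R$ and $w_{j,0}=0$ otherwise. Since $q^{j_0}\ge R/4$, at most $1+\log_q(4/b)$ entries of $w_0$ are nonzero. Hence $\|z_0\|\le D_0E$, with $D_0$ depending only on $C$.

We show by induction that $z_k\in\Omega$ whenever $k+2\le q^{n-1}/2$. Suppose that $z_0,\dots,z_{k-1}\in\Omega$. By Lemma S2(i) and (R1),

$$
q^{j_0+1}\le R/2\le\tau_k\le R+(Ck+1)E\le(k+2)R\le q^{j_0+n+1}.
$$

So Lemma S2(iii) applies. As $u_k=0$, it remains to check that $r_k\le B\tau_k$.

Fix a coordinate $j$, and let $t\le k$ be the least index such that its gradient vanishes on $[t,k)$.

- If $t=0$, then $w_{j,k}=w_{j,0}$ by (R3). This is either $0$ or $R\le4q^j$, and in the latter case $q^j\le R/b$.
- If $t>0$, then $bq^j/2<\tau_{t-1}<q^{j+3}$. Lemma S2(ii), (R1) and (R3) give $|w_{j,k}|\le\Lambda q^{j+3}+(C+2)E\le3\Lambda q^j$.

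In both cases $|w_{j,k}|\le3\Lambda q^j$, and $w_{j,k}=0$ unless $q^j\le2\tau_k^*/b\le4\tau_k/b$. Summing the geometric series gives $\|w_k\|\le(B-1)\tau_k$. Hence $z_k\in\Omega$.

At all these points the clock component of $\nabla F$ equals $-1$. Since $d=2n+1$ and $q>1$ depends only on $C$, the theorem follows. ∎

### S2.4 Proof of Theorem 5.3

This proof uses its own parameters. For large $K$, put

$$
\ell=\log(5K^2),\qquad\delta=\frac1{400\ell},\qquad q=(1+\delta)^{1/6},
$$

and let $n$ be the least integer with $q^{2n}\ge2K^2/\delta$. Since $n=O(\ell^2)$, we can fix $K$ so that $0.4K\ge4n\sqrt\ell+5$. Let $\psi_0$ be smooth with values in $[0,1]$, zero outside $(1,q^3)$, and equal to $1$ on $[q,q^2]$. Take $\nu=0$ and

$$
V_i(\tau)=-1+(K+1)\sum_{j\equiv i\ (\mathrm{mod}\ n)}\psi_0(\tau/q^j).
$$

Then $-1\le V_i\le K$. At every $\tau$, some $V_i$ equals $K$, so $\sum_iV_i\ge1$. Below, a *constant* depends only on $K$ and $\psi_0$.

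Fix an AdaGrad rule. Run it on the core game from $u_0=0$, $w_0=R'\mathbf 1$ and $\tau_0=R$, where $R$ is a large power of $q$. The gradients along the run do not depend on $R'$. In what follows, $O(\cdot)$ may depend on the rule but not on $R$ or $k$, and $o(1)$ tends to zero as $R\to\infty$, uniformly in $k$. The clock always receives the gradient $-1$, so

$$
\tau_k=R+2\eta\sqrt k+O(\log(k+2))=(1+o(1))(R+2\eta\sqrt k). \tag{10}
$$

Call a time $k$ *late* if $k\eta^2/R^2$ exceeds a sufficiently large constant. This constant will be increased finitely many times.

**Size of the preconditioner.** Fix $i$. Let $g_k=V_i(\tau_k)$ and $S_k=\sum_{l\le k}g_l^2$. A *burst* is the set of times with $q^j<\tau_k<q^{j+3}$, for one $j\equiv i$. Outside bursts, $g_k=-1$.

By (10), a burst that starts at a late time $t$ ends by time $(1+2\delta)t$. All earlier bursts end before $2q^{-2n}t\le\delta t/K^2$. It follows that, for late $k$, bursts occupy less than half of $[0,k]$, and so $S_k\ge k/2$.

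Since $R$ is a power of $q$, we have $V_i(R)\in\{-1,K\}$. Hence $|g_k|\ge\frac12$ as long as $k\eta^2/R^2$ is below a small constant. As $S_k$ is nondecreasing, there is a constant $c>0$ with

$$
c(k+1)\le S_k\le K^2(k+1)\qquad\text{for all }k.
$$

We have $h_l\ge\varsigma$ and $|h_l-\sqrt{S_l}|=O(1)$. The displacement of coordinate $i$ is therefore

$$
A_{i,k}=-\eta\sum_{l<k}\frac{g_l}{\sqrt{S_l}}+O(\log(k+2)),
$$

and the error term is $o(1)\tau_k$.

**Displacements.** For $1\le s\le t$, the Cauchy–Schwarz inequality and $g_l^2/S_l\le\log(S_l/S_{l-1})$ give

$$
\sum_{s\le l<t}\frac{|g_l|}{\sqrt{S_l}}\le\sqrt{(t-s)\log(S_{t-1}/S_{s-1})}. \tag{11}
$$

For $t\le2s$, the logarithm is bounded by a constant, and by $\ell$ if $s$ is late. Split $[0,k)$ dyadically and use $\sum_{m\ge1}2^{-m/2}<3$. This shows that $\sum_{l<k}|g_l|/\sqrt{S_l}$ is at most a constant times $\sqrt k$ for all $k$, and at most $3\sqrt{\ell k}$ for late $k$. In particular, $|A_{i,k}|\le4\eta\sqrt{\ell k}$ for late $k$.

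Let $k$ be a late time in a burst that starts at $t$. On $[\delta t,t)$ we have $g_l=-1$ and $S_l\le2t$. This interval contributes at least $0.7\eta\sqrt t$ to $A_{i,k}$. Bound the contribution of $[0,\delta t)$ by the preceding estimate, and that of $[t,k)$ by (11). We obtain

$$
A_{i,k}\ge\eta\sqrt t\,\big(0.7-3\sqrt{\ell\delta}-\sqrt{2\ell\delta}-o(1)\big)\ge0.4\,\eta\sqrt k .
$$

**Combining the estimates.** Write $\mathbf A_k=(A_{i,k})_i$. At late times, each coordinate satisfies $V_i(\tau_k)A_{i,k}\ge-|A_{i,k}|$, and one coordinate in a burst has $V_i(\tau_k)=K$. Thus

$$
\langle V(\tau_k),\mathbf A_k\rangle\ge(0.4K-4n\sqrt\ell)\,\eta\sqrt k\ge5\eta\sqrt k\ge2\tau_k .
$$

At all other times, $\tau_k$ and $\|\mathbf A_k\|$ are at most a constant times $R$. Since $\langle V,w_k\rangle\ge R'+\langle V,\mathbf A_k\rangle$, we may take $R'$ to be a large constant times $R$ and obtain $\langle V(\tau_k),w_k\rangle\ge2\tau_k$ for every $k$. We also have $\tau_k\ge2$, and $r_k\le B\tau_k$ for a constant $B$.

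Apply Lemma S1 with this $B$. The resulting game does not depend on the rule. The run lies in $\Omega$, so it is also the run on that game. Finally, $\tau_k\to\infty$, and the clock component of the gradient is always $-1$. ∎

### S2.5 Proof of Theorem 5.4

Put $p_{i,k}=\gamma m_{i,k}$ and $y_{i,k}=s_{i,k}-\beta p_{i,k}$. Then $z_{i,k}=(y_{i,k}-p_{i,k})/h_{i,k}$. One iteration consists of the update in Lemma S3(i) with $g=\hat g_{i,k}$, an increase of $h$, and mixing. Throughout, $h_{i,k}\in[1,\kappa]^d$, and $\bar h_k$ is nondecreasing in $k$.

For an array $b_{i,k}$ of random vectors, define

$$
[\![b]\!]^2=\frac1{MN}\sum_{k<N}\sum_i\mathbb E\|b_{i,k}\|^2 .
$$

A sequence $b_k$ is regarded as constant in $i$. By Assumption A and induction on $k$, all quantities below are finite. Let

$$
\hat z_k=\frac{\bar y_k-\bar p_k}{\bar h_k},\qquad X=\gamma[\![\nabla F(z)]\!],\qquad Y=[\![z-\hat z]\!].
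$$

We must bound $X^2/\gamma^2$.

**Bounding the disagreement $Y$.** Apply Lemma S3(i) at each node. The inner-product term has nonpositive expectation, by unbiasedness and Assumption B. Increasing $h$ does not increase $\mathcal E$, and Lemma S3(ii) accounts for mixing.

Initially $\mathcal E\le\kappa D^2$ and $\Psi=0$. At every time, $\frac1M\sum_i\|z_{i,k}-\hat z_k\|^2\le2\Psi$. Summing over $k$ therefore gives

$$
Y^2\le\frac{2\kappa}{1-\rho}\Big[\frac{\kappa D^2}N+3a^2(X^2+\gamma^2\sigma^2)\Big]. \tag{12}
$$

**Bounding the momentum.** The averages $(\bar y_k,\bar p_k)$ follow the update of Lemma S3(i) with $g=\frac1M\sum_i\hat g_{i,k}$. Given the past, this vector has mean $\bar g_k=\frac1M\sum_i\nabla F(z_{i,k})$ and variance at most $\sigma^2/M$. By Assumption B,

$$
-\langle\bar g_k,\hat z_k-x_*\rangle\le\frac1M\sum_i\langle\nabla F(z_{i,k}),z_{i,k}-\hat z_k\rangle .
$$

Let $\delta_k=1/\bar h_k-1/\bar h_{k+1}\ge0$. Replacing $\bar h_k$ by $\bar h_{k+1}$ then decreases $\mathcal E$ by exactly

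$$
\Delta_k=\sum_r\delta_{k,r}\big(\bar y_{k+1,r}^2+\bar p_{k+1,r}^2\big).
$$

Define

$$
P_1^2=\frac1N\sum_{k<N}\mathbb E\|\bar p_k\|_{1/\bar h_k}^2,\qquad P_2^2=\frac1{aN}\sum_{k<N}\mathbb E\Delta_k,\qquad P^2=P_1^2+P_2^2 .
$$

Sum the inequalities for the averaged state, divide by $aN$, and apply Cauchy–Schwarz. This gives

$$
P^2\le\frac{\kappa D^2}{aN}+2XY+3a\Big(X^2+\frac{\gamma^2\sigma^2}M\Big). \tag{13}
$$

**A slowly moving reference point.** Let $x_k=(\bar y_k+\bar p_k)/\bar h_k$. Define $\tilde x_0=0$ and $\tilde x_{k+1}=\beta\tilde x_k+ax_k$, and put $e_k=x_k-\tilde x_k$. The sampled gradient cancels in the update of $\bar y+\bar p$, which reads $\bar y_{k+1}+\bar p_{k+1}=\bar y_k+\bar p_k-a\bar p_k$. Since $e_0=0$ and $e_{k+1}=\beta e_k+x_{k+1}-x_k$,

$$
e_k=-\sum_{l<k}a\beta^{k-1-l}\,\frac{\bar p_l}{\bar h_l}-\sum_{l<k}\beta^{k-1-l}\,\delta_l\,(\bar y_{l+1}+\bar p_{l+1}).
$$

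The weights $a\beta^j$ sum to $1$, so the first sum has $[\![\cdot]\!]$-norm at most $[\![\bar p/\bar h]\!]\le P_1$.

For the second sum, note that $\sum_l\delta_{l,r}\le1$ in each coordinate. By Cauchy–Schwarz, its squared Euclidean norm is at most $2\sum_{l<k}\beta^{k-1-l}\Delta_l$. Its $[\![\cdot]\!]$-norm is thus at most $\sqrt2P_2$. Using $\hat z_k=x_k-2\bar p_k/\bar h_k$, we conclude that

$$
[\![e]\!]\le2P,\qquad[\![z-\tilde x]\!]\le Y+4P. \tag{14}
$$

**From momentum to gradients.** Let $\varepsilon_k=\bar m_k-\nabla F(\tilde x_k)$. Assumption B and continuity give $\nabla F(x_*)=0$, so $\|\varepsilon_0\|\le LD$. Moreover,

$$
\varepsilon_{k+1}=\beta\varepsilon_k+a\big(\bar g_k-\nabla F(\tilde x_k)\big)+\big(\nabla F(\tilde x_k)-\nabla F(\tilde x_{k+1})\big)+a\Big(\frac1M\sum_i\hat g_{i,k}-\bar g_k\Big).
$$

The second term has norm at most $\frac{aL}M\sum_i\|z_{i,k}-\tilde x_k\|$. The third has norm at most $aL\|e_k\|$. The fourth is a martingale difference with variance at most $a^2\sigma^2/M$. Unrolling the recursion and using (14) gives

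$$
[\![\varepsilon]\!]\le\frac{LD}{\sqrt{aN}}+L(Y+6P)+\sigma\sqrt{a/M}.
$$

Also $[\![\nabla F(z)]\!]\le L[\![z-\tilde x]\!]+[\![\bar m]\!]+[\![\varepsilon]\!]$, and $\gamma[\![\bar m]\!]\le\sqrt\kappa P$. Therefore

$$
X\le\frac\lambda5Y+\lambda P+\frac{\lambda D}{10\sqrt{aN}}+\gamma\sigma\sqrt{a/M}. \tag{15}
$$

**Combining the bounds.** Square (15), bounding the square of the four-term sum by four times the sum of squares. Insert (13), and use $\lambda\ge1$ and $8\lambda^2XY\le X^2/4+64\lambda^4Y^2$. This gives

$$
\tfrac34X^2\le65\lambda^4Y^2+12a\lambda^2X^2+\frac{4.04\,\kappa\lambda^2D^2}{aN}+\frac{16a\lambda^2\gamma^2\sigma^2}M .
$$

The condition on $a$ implies $130\kappa\lambda^4/(1-\rho)\le\lambda^2/a$ and $15a\lambda^2\le0.1$. Inserting (12) therefore yields

$$
0.65\,X^2\le\frac{5.04\,\kappa\lambda^2D^2}{aN}+\frac{16a\lambda^2\gamma^2\sigma^2}M+\frac{390\,\kappa\lambda^4a^2\gamma^2\sigma^2}{1-\rho}.
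$$

Dividing by $0.65\gamma^2$ proves the theorem. ∎
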